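\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\KA}{\mathcal{K}^{\forall}}
\newcommand{\KE}{\mathcal{K}^{\exists}}
\newcommand{\Su}{\Sigma_{unb}}
\newcommand{\Sk}{\Sigma_{ker}}
\newcommand{\Sae}{\Sigma^{AE}}
\newcommand{\Sau}{\Sigma^{AE}_{unb}}
\newcommand{\Sak}{\Sigma^{AE}_{ker}}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title{Unbounded directions of linear interval parametric systems: direct proofs and corrected converses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Unbounded directions: direct proofs and corrected converses}
\institute{}
\maketitle

\begin{abstract}
Hlad\'{\i}k showed that every unbounded direction of the united or AE solution set of a linear interval parametric system lies in the corresponding kernel. We prove this by one norm estimate, which needs neither duality nor a description of the solution set by inequalities. We also give short self-contained proofs of that description, and of the equality of the two sets when the tolerable solution set is nonempty. The other converse statements in his paper are false as stated: the equation $[0,1]x=1$ refutes them. We prove the one on interior points under a strict inequality hypothesis. In place of the others, we determine the unbounded directions exactly when each uncertain existential parameter enters the augmented matrix with rank at most one.
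\end{abstract}

\section{Introduction}

When the data of a linear system are known only up to intervals, one usually looks for a box containing all possible solutions. Such a box need not exist, and so it is useful to know in which directions the solutions can escape to infinity. Hlad\'{\i}k~\cite{Hla20} compared these directions with the solutions of the homogeneous system. This note simplifies his proofs and corrects some of his statements. We first fix the notation.

\subsubsection*{Linear interval parametric system.}
Let $\bp=\bp_1\times\dots\times\bp_K$ be a box, where $\bp_k=[p^c_k-p^\Delta_k,\,p^c_k+p^\Delta_k]$ and $p_k^\Delta\geq0$. For matrices $A^{(k)}\in\R^{m\times n}$ and vectors $b^{(k)}\in\R^m$, put $A(p)=\sum_k p_kA^{(k)}$ and $b(p)=\sum_k p_kb^{(k)}$. We study the family
\begin{equation}\label{sys}
A(p)x=b(p),\quad p\in\bp.
\end{equation}
A parameter is \emph{uncertain} if $p_k^\Delta>0$; the remaining ones supply the constant terms. Norms are Euclidean. The \emph{residuals} of a point $x$ are the vectors
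\[
r(p,x)=A(p)x-b(p)=\sum_{k=1}^K p_k\,r_k(x),\qquad\text{where } r_k(x)=A^{(k)}x-b^{(k)}.
\]

\subsubsection*{Unbounded directions.}
The united solution set, its set of unbounded directions, and the kernel are
\begin{align*}
\Sigma&=\{x\in\R^n;\ \exists p\in\bp: r(p,x)=0\},\\
\Su&=\{y\in\R^n;\ \exists x\in\Sigma\ \forall\alpha\geq0: x+\alpha y\in\Sigma\},\\
\Sk&=\{y\in\R^n;\ \exists p\in\bp: A(p)y=0\}.
\end{align*}
Their AE counterparts, in which some parameters are quantified universally, are defined in Section~\ref{sAE}.

The main result of~\cite{Hla20} is the inclusion $\Su\subseteq\Sk$ and its AE version (Theorems~2 and~5 there). It is deduced from a description of the solution set by inequalities (Theorems~1 and~4). For united solutions the description is quoted from~\cite{Hla12}, and for AE solutions it is derived from the Farkas lemma by eliminating the dual variables. The description is also used to show that the inclusion is an equality for nonempty tolerable solution sets (Theorem~7), which extends work of Sharaya~\cite{Sha05} and Popova~\cite{Pop15}.

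We prove all five theorems in full. Our proofs of the inclusion and of the tolerable case bypass the description altogether. The description itself is obtained by testing a single vector, the shortest residual.

Four further statements of~\cite{Hla20} assert, for a nonempty solution set, that $\inter\Sk\subseteq\inter\Su$ (Theorem~3, and Theorem~6 in the AE case), and that $\Sk=\Su$ for two special classes (Propositions~1 and~2). These cannot be proved, because they are false. We give a counterexample and prove corrected versions.

\subsubsection*{Origin of the ideas.}
The tools we use are classical. Comparing a growing term with a bounded one along a ray is the usual way to handle directions at infinity; see~\cite[Chapter~3]{RW}. The shortest vector argument is the standard proof of the separation theorem; see~\cite{NM}. Goubault and Putot~\cite[Lemmas~1--3]{GP} obtain inequalities of the same type for the inclusion of centered zonotopes, taking as known that a closed convex set is an intersection of half-spaces. We use no such theorem.

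\subsubsection*{Road map.}
Section~\ref{sGen} treats united solutions and contains the counterexample. Section~\ref{sSpec} describes $\Su$ for systems of rank one, and in particular for ordinary interval systems. Section~\ref{sAE} passes to AE solutions. Our theorems carry the same numbers as their counterparts in the arXiv version of~\cite{Hla20}.

\section{General results}\label{sGen}

We begin with the description of $\Sigma$ from~\cite{Hla12}, a parametric relative of the Oettli--Prager theorem~\cite{OP}.

\begin{theorem}\label{tChar}
A point $x$ belongs to $\Sigma$ exactly when, for all $w\in\R^m$,
\begin{equation}\label{char}
w^Tr(p^c,x)\leq\sum_{k=1}^K|w^Tr_k(x)|\,p^\Delta_k .
\end{equation}
\end{theorem}

\begin{proof}
Minimizing over each $p_k$ separately shows that the left side of~\eqref{char} minus the right side equals $\min_{p\in\bp}w^Tr(p,x)$. So~\eqref{char} says that some residual $z$ of $x$ has $w^Tz\leq0$. If $x\in\Sigma$, then $z=0$ will do.

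Conversely, the residuals of $x$ form a compact convex set. Let $w$ be a shortest one, and let $z$ be one with $w^Tz\leq0$. For $0<t\leq1$,
\[
\|w\|^2\leq\|(1-t)w+tz\|^2\leq(1-t)^2\|w\|^2+t^2\|z\|^2 .
\]
Hence $(2-t)\|w\|^2\leq t\|z\|^2$. Letting $t\to0$ gives $w=0$, so $x\in\Sigma$.\qed
\end{proof}

The main inclusion does not need Theorem~\ref{tChar}.

\begin{theorem}\label{tMain}
Every unbounded direction lies in the kernel: $\Su\subseteq\Sk$.
\end{theorem}

\begin{proof}
Let $x+\alpha y\in\Sigma$ for all $\alpha\geq0$. For each $\alpha$, some $p\in\bp$ satisfies $\alpha A(p)y=-r(p,x)$. Therefore
\[
\alpha\,\min_{p\in\bp}\|A(p)y\|\ \leq\ \max_{p\in\bp}\|r(p,x)\|\qquad\text{for all }\alpha\geq0 .
\]
Both extrema are attained, since $\bp$ is compact. The minimum must thus be zero, which means that $y\in\Sk$.\qed
\end{proof}

The same proof applies to any nonempty compact parameter set and any continuous functions $A(p)$ and $b(p)$.

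We turn to the reverse inclusion, which can fail even at interior points.

\begin{example}\label{ex1}
Take the single equation $p_1x=p_2$ with $\bp_1=[0,1]$ and $\bp_2=[1,1]$. Then
\[
\Sigma=[1,\infty),\qquad \Su=[0,\infty),\qquad \Sk=\R .
\]
So $\Sigma\neq\emptyset$, and $y=-1$ lies in $\inter\Sk$ but not in $\Su$. This is an ordinary interval system, it belongs to the class $\mathcal C$ of~\cite{Hla20}, and it is an AE system without universal parameters. It therefore refutes Theorems~3 and~6 and Propositions~1 and~2 of~\cite{Hla20}.
\end{example}

Identifying $y$ with $-y$ would not save these statements.

\begin{example}\label{ex2}
Take the ordinary interval system
\[
[0,1]\,x_1=1,\qquad [0,1]\,x_2=1,\qquad x_1+[1,2]\,x_2=2 .
\]
The first two equations give $x_1,x_2\geq1$, and the third then forces $x_1=x_2=1$. Thus $\Sigma=\{(1,1)^T\}$ and $\Su=\{0\}$. Yet $\Sk$ contains the nonempty open set $\{y;\ y_2<-y_1<2y_2\}$.
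\end{example}

The proof of Theorem~3 in~\cite{Hla20} starts by identifying $y\in\inter\Sk$ with the strict inequalities~\eqref{strict} below. This step is the error: in Example~\ref{ex1} with $y=w=-1$, both sides of~\eqref{strict} equal $1/2$. Once~\eqref{strict} is made the hypothesis, the compactness idea of that proof works, and $\Sigma\neq\emptyset$ need not be assumed.

\begin{theorem}\label{tInt}
Suppose that
\begin{equation}\label{strict}
w^TA(p^c)y<\sum_{k=1}^K|w^TA^{(k)}y|\,p^\Delta_k\qquad\text{for all }w\neq0 .
\end{equation}
Then $\alpha y\in\Sigma$ for all large $\alpha$, and $y\in\inter\Su$.
\end{theorem}

\begin{proof}
Let $f(z,t,w)$ be the left side minus the right side of~\eqref{char}, with $x$ replaced by $z$ and each $b^{(k)}$ by $tb^{(k)}$. The function $f$ is continuous, and $f(y,0,w)<0$ on the compact sphere $\|w\|=1$. So there is $\varepsilon>0$ such that $f(z,t,w)<0$ whenever $\|z-y\|<\varepsilon$, $0<t\leq\varepsilon$ and $\|w\|=1$. As $f(z,t,w)=tf(z/t,1,w)$, Theorem~\ref{tChar} gives $z/t\in\Sigma$ for these $z$ and $t$. Thus, for every $z$ with $\|z-y\|<\varepsilon$, the ray $\{\alpha z;\ \alpha\geq1/\varepsilon\}$ lies in $\Sigma$.\qed
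\end{proof}

Condition~\eqref{strict} does not involve the right-hand side, and it is necessary if the first conclusion is to hold for every right-hand side. Indeed, given $w\neq0$, take the constant right-hand side $-w$. If $\alpha A(p)y=-w$ for some $\alpha>0$ and $p\in\bp$, then $w^TA(p)y<0$, which implies the inequality in~\eqref{strict} for this~$w$.

\section{Special cases}\label{sSpec}

\subsection{Parametric systems of rank one}

We say that~\eqref{sys} is of \emph{rank one} if $(A^{(k)}\mid b^{(k)})$ has rank at most one for every uncertain parameter $p_k$. This covers Popova's systems of the first class~\cite{Pop09}, where each of these matrices has at most one nonzero row, and hence also their subclass $\mathcal C$ from~\cite{Hla20}.

The proofs of Propositions~1 and~2 in~\cite{Hla20} divide $\R^n$ into sign cells and compare $\Sigma$ with $\Sk$ in each cell. They overlook the cells that do not meet $\Sigma$. The sign condition below accounts for this. In the proof we average parameters, in the spirit of the classical fact that an ordinary solution set is convex in each orthant~\cite{Oet}.

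\begin{proposition}\label{pRank}
For a system of rank one, $y\in\Su$ if and only if $y\in\Sk$ and some $x\in\Sigma$ satisfies
\begin{equation}\label{sign}
r_k(x)^TA^{(k)}y\geq0\qquad\text{for every uncertain }p_k .
\end{equation}
In that case, $x+\alpha y\in\Sigma$ for every such $x$ and all $\alpha\geq0$.
\end{proposition}

\begin{proof}
``Only if.'' Theorem~\ref{tMain} gives $y\in\Sk$. Moreover,
\begin{equation}\label{far}
r_k(x+\alpha y)^TA^{(k)}y=r_k(x)^TA^{(k)}y+\alpha\|A^{(k)}y\|^2
\end{equation}
is nonnegative for large $\alpha$. So every sufficiently distant point of a ray in $\Sigma$ with direction $y$ satisfies~\eqref{sign}.

``If.'' Choose $p,p'\in\bp$ with $r(p,x)=0$ and $A(p')y=0$. Fix $\alpha\geq0$ and put $u_k=r_k(x)$ and $v_k=\alpha A^{(k)}y$. We claim that some $q_k\in\bp_k$ satisfies
\[
q_k(u_k+v_k)=p_ku_k+p'_kv_k .
\]
This is clear if $p^\Delta_k=0$. Otherwise $u_k$ and $v_k$ lie on one line through the origin, and $u_k^Tv_k\geq0$. Hence $u_k=\lambda(u_k+v_k)$ for some $\lambda\in[0,1]$, and we take $q_k=\lambda p_k+(1-\lambda)p'_k$. Summing over $k$ gives $r(q,x+\alpha y)=r(p,x)+\alpha A(p')y=0$.\qed
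\end{proof}

\subsection{Ordinary interval systems}

In an ordinary system, every entry of the matrix and of the right-hand side is a separate parameter.

\begin{corollary}
For an ordinary interval system, $y\in\Su$ if and only if $y\in\Sk$ and some $x\in\Sigma$ has $x_jy_j\geq0$ for every column $j$ of the matrix that contains an uncertain entry.
\end{corollary}

\begin{proof}
The system is of rank one. The left side of~\eqref{sign} equals $x_jy_j$ for an entry in column $j$ of the matrix, and it vanishes for an entry of the right-hand side.\qed
\end{proof}

\section{Extensions}\label{sAE}

Partition the indices of the parameters into a universal set $\KA$ and an existential set $\KE$, either of which may be empty. Write $p=(p^\forall,p^\exists)$ and $\bp=\bp^\forall\times\bp^\exists$ accordingly. The AE solution set (see~\cite{Pop12}), its set of unbounded directions, and the AE kernel are
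\begin{align*}
\Sae&=\{x;\ \forall p^\forall\in\bp^\forall\ \exists p^\exists\in\bp^\exists: r(p,x)=0\},\\
\Sau&=\{y;\ \exists x\in\Sae\ \forall\alpha\geq0: x+\alpha y\in\Sae\},\\
\Sak&=\{y;\ \forall p^\forall\in\bp^\forall\ \exists p^\exists\in\bp^\exists: A(p)y=0\}.
\end{align*}
Replacing $\bp^\forall$ by one of its points $p^\forall$ gives another system of the form~\eqref{sys}. Denote its united solution set by $\Sigma(p^\forall)$ and its kernel by $\Sk(p^\forall)$. By definition,
\begin{equation}\label{cap}
\Sae=\bigcap_{p^\forall\in\bp^\forall}\Sigma(p^\forall),\qquad
\Sak=\bigcap_{p^\forall\in\bp^\forall}\Sk(p^\forall).
\end{equation}
This reduces the AE case to the united one.

\begin{theorem}\label{tCharAE}
A point $x$ belongs to $\Sae$ exactly when, for all $w\in\R^m$,
\begin{equation}\label{charAE}
w^Tr(p^c,x)\leq\sum_{k\in\KE}|w^Tr_k(x)|\,p^\Delta_k-\sum_{k\in\KA}|w^Tr_k(x)|\,p^\Delta_k .
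\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{cap} and Theorem~\ref{tChar}, $x\in\Sae$ means that
\[
w^Tr(p^c,x)+\sum_{k\in\KA}(p_k-p^c_k)\,w^Tr_k(x)\leq\sum_{k\in\KE}|w^Tr_k(x)|\,p^\Delta_k
\]
for all $w$ and all $p^\forall\in\bp^\forall$. Maximizing the left side over $p^\forall$ gives~\eqref{charAE}.\qed
\end{proof}

\begin{theorem}\label{tMainAE}
Every unbounded direction of $\Sae$ lies in the AE kernel: $\Sau\subseteq\Sak$.
\end{theorem}

\begin{proof}
A ray in $\Sae$ lies in every $\Sigma(p^\forall)$. By Theorem~\ref{tMain}, its direction lies in every $\Sk(p^\forall)$.\qed
\end{proof}

The corrected converses carry over as well.

\begin{theorem}\label{tIntAE}
Suppose that, for all $w\neq0$,
\[
w^TA(p^c)y<\sum_{k\in\KE}|w^TA^{(k)}y|\,p^\Delta_k-\sum_{k\in\KA}|w^TA^{(k)}y|\,p^\Delta_k .
\]
Then $\alpha y\in\Sae$ for all large $\alpha$, and $y\in\inter\Sau$.
\end{theorem}

\begin{proof}
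Define $f$ from~\eqref{charAE} instead of~\eqref{char}. It is again continuous and positively homogeneous, both in $(z,t)$ and in $w$. So the proof of Theorem~\ref{tInt} applies word for word, with Theorem~\ref{tCharAE} in place of Theorem~\ref{tChar}.\qed
\end{proof}

\begin{proposition}\label{pRankAE}
Suppose that $(A^{(k)}\mid b^{(k)})$ has rank at most one for every uncertain existential parameter $p_k$. Then $y\in\Sau$ if and only if $y\in\Sak$ and some $x\in\Sae$ has $r_k(x)^TA^{(k)}y\geq0$ for all these $k$.
\end{proposition}

\begin{proof}
Necessity follows from Theorem~\ref{tMainAE} and~\eqref{far}. For sufficiency, note that fixing $p^\forall$ gives a system of rank one. By Proposition~\ref{pRank}, the ray $\{x+\alpha y;\ \alpha\geq0\}$ lies in every $\Sigma(p^\forall)$, and hence in $\Sae$.\qed
\end{proof}

\subsection{Parametric tolerable solution set}

The tolerable solution set of~\cite{Hla20} is the AE solution set in the case where $A^{(k)}=0$ for all $k\in\KE$. Universal parameters may occur on both sides of the system.

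\begin{theorem}\label{tTol}
If $A^{(k)}=0$ for all $k\in\KE$ and $\Sae\neq\emptyset$, then $\Sau=\Sak$.
\end{theorem}

\begin{proof}
One inclusion is Theorem~\ref{tMainAE}. For the other, let $y\in\Sak$ and $x\in\Sae$. Since $A(p)$ does not depend on $p^\exists$, we have $A(p)y=0$ for all $p\in\bp$. Thus $r(p,x+\alpha y)=r(p,x)$ for all $p\in\bp$ and all $\alpha$, and so $x+\alpha y\in\Sae$.\qed
\end{proof}

\section{Conclusion}

Unbounded directions lie in the kernel because the parameters range over a compact set; neither duality nor linearity in the parameters is needed. The reverse inclusion holds for nonempty tolerable solution sets, but it can fail even for ordinary interval systems and at interior points of the kernel. Strict inequalities give a sufficient condition in general, and a sign condition gives an exact answer in rank one. We leave open whether there is a comparably simple exact criterion in higher rank.

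\end{document}
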